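\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\adj}{\mathrm{adj}}
\newcommand{\tow}{\mathrm{tow}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{The Number of $\alpha$-Vectors in One-Sided Partially Observable Pursuit-Evasion Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Value iteration for pursuit-evasion games, in which a blind pursuer faces an evader who sees him, stores value functions as sets of $\alpha$-vectors.
We ask how many $\alpha$-vectors any algorithm needs to approximate the value within $\eps$ at every belief.
For $N$ pursuing units and discount factor $\gamma\in[1/2,1)$, put $W=N/(1-\gamma)$.
(1)~For fixed $N$, $\gamma$ and $\eps\le1/400$ and all large $n$, the worst case over $n$-vertex graphs is $n^{\Theta(W/\eps)}$. The lower bound holds on undirected planar graphs.
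(2)~If directed graphs are allowed, the least $\kappa$ such that $n^\kappa$ vectors suffice for \emph{all} $n\ge2$ is a tower of exponentials of height $\log(1/\eps)/\log(1/\gamma)+O_{N,\gamma}(1)$. On undirected graphs it is $O(W^2/\eps^3)$.
(3)~On every graph, $n^{O(W\log n/\eps^2)}$ vectors suffice. On directed graphs this exponent is optimal up to a factor $O(\log^*n)$, provided that $\eps$ is small, $n\ge(W/\eps)^{30}$ and $1/(1-\gamma)\ge\log^*n$.
\end{abstract}

\section{Introduction}
In a one-sided pursuit-evasion game, a \emph{pursuer} moves $N$ units on a graph in search of an \emph{evader}.
The players move simultaneously. The evader sees the units, the pursuer sees nothing, and a capture in round $T$ pays him $\gamma^T$.
Hor\'ak and Bo\v{s}ansk\'y~\cite{hb} showed that the finite-horizon value of this game is a maximum of finitely many linear functions of the pursuer's belief, called \emph{$\alpha$-vectors}.
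Their value iteration algorithm works with these vectors in place of the game tree, and after $t$ iterations it is within $\gamma^t$ of the infinite-horizon value at every belief.

We are interested in how compact this representation can be made.
Better pruning or approximate backups may reduce the number of vectors, but no algorithm with the same guarantee can output fewer than the value function requires.
Let $A(n)$ be the number of vectors needed for accuracy $\eps$ on the worst graph with at most $n$ vertices.
We assume $\gamma\ge1/2$ throughout and write $W=N/(1-\gamma)$.

Although the belief space has dimension $n-1$, we show that $A(n)$ is polynomial in $n$ for fixed $N$, $\gamma$ and $\eps$ (Theorem~\ref{thm:poly}).
For $\eps\le1/400$ its degree is $\Theta(W/\eps)$, and this degree is needed already on undirected planar graphs (Theorem~\ref{thm:degree}).
By comparison, the game tree truncated at accuracy $\eps$ has $n^{O(W\log(1/\eps))}$ nodes, and a single belief can be solved on it by linear programming~\cite{kms}.
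For small $\eps$, the best set of $\alpha$-vectors can therefore be much larger than the tree it replaces.

The constant in front of our polynomial is a tower of exponentials, with one level for each round of the effective horizon $\log(1/\eps)/\log(1/\gamma)$.
Our main result is that on directed graphs this tower is necessary, and that its height is right up to an additive constant depending on $N$ and $\gamma$ (Theorem~\ref{thm:tower}).
The reason is that $\log^*n+O(1)$ rounds let a single unit simulate any $0/1$ matrix game with $n$ actions, up to a scaling of the payoffs.
The polynomial behavior thus starts only when $\log^*n$ reaches roughly the effective horizon.
Before that, $A(n)$ can be quasi-polynomial. We determine its exponent up to a factor $O(\log^*n)$ when $\eps$ is small, $n\ge(W/\eps)^{30}$ and $\log^*n\le1/(1-\gamma)$ (Theorems~\ref{thm:uniform} and~\ref{thm:lower}).
One-way edges are essential for the tower, since on undirected graphs $n^{O(W^2/\eps^3)}$ vectors always suffice (Theorem~\ref{thm:uniform}).

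The proofs of the supporting lemmas are collected in the Appendix.

\subsection{Related Work}
The approach of~\cite{hb} was extended to general one-sided partially observable stochastic games by Hor\'ak et al.~\cite{hbkk}, who also give a heuristic search algorithm.
The fast growth of exact sets of $\alpha$-vectors is well known for POMDPs~\cite{hauskrecht}.
For uniform approximation, the general upper bounds come from covering the belief simplex or from approximating convex bodies by polytopes~\cite{bi}, and they are exponential in $n$.
We know of no earlier subexponential upper bound, and of no matching lower bound, for the game of~\cite{hb}.
A related undiscounted game was studied by Kehagias et al.~\cite{kmp}, who bound expected capture times.

For one-round games, the sampling argument of Alth\"ofer~\cite{althofer} and Lipton and Young~\cite{ly} gives quasi-polynomial sets of nearly optimal strategies; see~\cite{als,cheng} for related covering and selection problems.
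Our one-round lower bound (Lemma~\ref{lem:oneshot}) belongs to this line of work and relies on a theorem on random polytopes~\cite{lprt}.
It is also close in spirit to the memorization bounds for stochastic convex optimization in~\cite{voitovych}.
Such lower bounds do not transfer directly to pursuit, where payoffs arise only from two tokens meeting.

We borrow several further tools.
The representative families in Lemma~\ref{lem:plans} go back to Bollob\'as~\cite{bollobas} and Monien~\cite{monien}.
Lemma~\ref{lem:hedge} uses stochastic mirror descent~\cite{njls} as a sample compression scheme~\cite{lw}, with one learner per decision point as in~\cite{ekm}.
The nested set systems in Lemma~\ref{lem:embed} are those of the $\log^*$-round color reduction of Cole and Vishkin~\cite{cv} in the form given by Linial~\cite{linial}.

\section{Discounted game}
A \emph{graph} is a finite set $\calV$ with a nonempty set $\adj(x)\subseteq\calV$ for each $x\in\calV$.
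It is \emph{undirected} if the relation $\adj$ is symmetric. The results of~\cite{hb} do not use symmetry, and we assume it only where we say so.

The units start at a known position $s_0\in\calV^N$, and the evader starts at a vertex $e$ drawn from a known \emph{belief} $b\in\Delta(\calV)$.
In each round, every unit and the evader move simultaneously, each from its current vertex $x$ to a vertex of $\adj(x)$.
Let $T\ge0$ be the first round in which the evader shares a vertex with a unit. The pursuer receives $\gamma^T$, or $0$ if there is no such round.

As the pursuer observes nothing, his strategy $\sigma$ is a distribution over sequences of positions $s_0,s_1,\ldots$
The evader chooses her vertex for round $\tau$ knowing $s_0,\ldots,s_{\tau-1}$.
Let $\alpha^\sigma(e)$ be the infimum of the expected reward over her strategies from $e$.
Let $\alpha^\sigma_t(e)$ be the same quantity when captures after round $t$ are not paid, so that
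\begin{equation}\label{eq:trunc}
\alpha_t^\sigma(e)\le\alpha^\sigma(e)\le\alpha_t^\sigma(e)+\gamma^{t+1}.
\end{equation}
The \emph{value function} at $s_0$ is $v(b)=\sup_\sigma b\cdot\alpha^\sigma$.
By~\eqref{eq:trunc}, it is the limit of the finite-horizon value functions of~\cite{hb}.

The \emph{occupancy} of a vertex $x$ is $\mu_\sigma(x)=\sum_{\tau\ge0}\gamma^\tau\Pr[x\in s_\tau]$, and the occupancy of a set is the sum over its vertices.
We have $\mu_\sigma(\calV)\le W$, and captures inside a set $X$ contribute at most $\mu_\sigma(X)$ to the expected reward.

We assume $1/2\le\gamma<1$ and $0<\eps\le1/2$. In particular, $W\ge2$ and $1/4\le\gamma^{1/(1-\gamma)}\le1/2$.
We write $\log$ for $\log_2$ and put $\tow(0)=1$, $\tow(i+1)=2^{\tow(i)}$ and $\log^*x=\min\{i:\tow(i)\ge x\}$.
Implied constants are absolute unless a subscript says otherwise.

\subsection{Size of the value function}
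\begin{definition}
A finite set $\Gamma\subset\mathbb{R}^{\calV}$ is an \emph{$\eps$-representation} of $v$ if $|\max_{\alpha\in\Gamma}b\cdot\alpha-v(b)|\le\eps$ for every belief $b$.
Given $N$, $\gamma$ and $\eps$, we denote by $A(n)$ the least number such that every value function, on every graph with at most $n$ vertices, has an $\eps$-representation of at most that size.
\end{definition}

The vectors in $\Gamma$ may be arbitrary. The following lemma lets us count strategies when proving lower bounds.
We call $\sigma$ \emph{$\eta$-optimal at $b$} if $b\cdot\alpha^\sigma\ge v(b)-\eta$.

\begin{lemma}\label{lem:count}
Let $b$ be a random belief such that each fixed strategy is $3\eps$-optimal at $b$ with probability at most $p$. Then every $\eps$-representation has at least $1/p$ vectors.
\end{lemma}

Our random beliefs come from choosing one element, uniformly and independently, from each of several disjoint groups of size $q$.
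For a fixed set $H$ and $r>0$, a union bound over the $\lceil r\rceil$-element subsets of $H$ gives
\begin{equation}\label{eq:hit}
\Pr[\text{at least $r$ chosen elements lie in $H$}]\le\left(\frac{3|H|}{rq}\right)^{r}.
\end{equation}

\section{Polynomial representations}
In this section we determine the growth of $A(n)$ for fixed $N$, $\gamma$ and $\eps$.
The upper bound has two steps: (1) we show that from each initial vertex the evader needs only a bounded number of other vertices, and (2) we show that $O(W/\eps)$ samples from the belief reveal almost all the vertices worth visiting.

\subsection{From graphs to small plans}
\begin{definition}
A \emph{plan} $S$ is a finite rooted tree whose nodes are labeled by elements of $\calV\cup\{*\}$.
An evader restricted to $S$ starts at the root and moves to a child in each round. She is caught when a unit occupies the label of her node, and she is safe once she has survived a leaf.
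The label $*$ is never occupied.
We write $\alpha^\sigma(S)$ for the expected reward of $\sigma$ against her best response.
\end{definition}

\begin{lemma}\label{lem:relabel}
Let $S$ and $S'$ be plans on the same tree, and let $X$ be the set of vertices that label $S'$ at the nodes where the two plans differ. Then $\alpha^\sigma(S')\le\alpha^\sigma(S)+\mu_\sigma(X)$.
\end{lemma}

\begin{lemma}\label{lem:plans}
For every $t\ge0$ there is a tree with $R$ nodes, where $R\ge2^t$ and $30WR^4\le\tow(t+\log^*(30W))$, with the following property.
For every graph and vertex $e$ there is a plan $S(e)$ on this tree such that $|\alpha^\sigma(S(e))-\alpha^\sigma(e)|\le\gamma^{t+1}$ for all $\sigma$.
\end{lemma}

\begin{theorem}\label{thm:poly}
Let $t$ be the least integer with $\gamma^{t+1}\le\eps/4$. Then for all $n$,
\[
A(n)\le\tow\bigl(t+\log^*(30W)+3\bigr)\cdot n^{4W/\eps}.
\]
\end{theorem}
\begin{proof}
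Take the plans of Lemma~\ref{lem:plans}, let $C(e)$ be the set of vertices that label $S(e)$, and put $m=\lfloor4W/\eps\rfloor$.
For each tuple $(e_1,\ldots,e_m)\in\calV^m$, let $H=\bigcup_iC(e_i)$.
At most $(mR+1)^R$ plans on our tree have all their labels in $H\cup\{*\}$.
Split $[0,1]$ into $\lceil4/\eps\rceil$ equal intervals, and call $\sigma$ and $\sigma'$ equivalent if $\alpha^\sigma(S)$ and $\alpha^{\sigma'}(S)$ lie in the same interval for each such plan $S$.
For every tuple and every equivalence class, put the vector $\alpha^{\sigma'}$ of one representative into $\Gamma$.

Both $\lceil4/\eps\rceil\le2^{t+1}\le2R$ and $mR+1\le2WR^2+1$ are at most $u=30WR^4$. Hence
\[
|\Gamma|\le u^{u^u}n^m\le2^{2^{2^u}}n^m,
\]
which is within the stated bound.

Now fix $b$ and $\sigma$, and draw $e,e_1,\ldots,e_m$ independently from $b$. With $p_x=\Pr[x\in C(e)]$,
\[
\E\,\mu_\sigma(C(e)\setminus H)=\sum_x\mu_\sigma(x)\,p_x(1-p_x)^m\le\frac{W}{m+1}\le\frac\eps4 .
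\]
Fix a tuple for which the expectation over $e$ alone is at most $\eps/4$, and let $\sigma'$ represent the class of $\sigma$.
Let $S^H(e)$ be $S(e)$ with the labels outside $H$ replaced by $*$.
Applying Lemma~\ref{lem:relabel} twice,
\[
\alpha^{\sigma'}(S(e))\ge\alpha^{\sigma'}(S^H(e))\ge\alpha^{\sigma}(S^H(e))-\tfrac\eps4\ge\alpha^\sigma(S(e))-\mu_\sigma(C(e)\setminus H)-\tfrac\eps4 .
\]
Passing from $S(e)$ to $e$ costs at most $\eps/4$ on each side, so $b\cdot\alpha^{\sigma'}\ge b\cdot\alpha^\sigma-\eps$.
As $\sigma$ was arbitrary, $v(b)-\eps\le\max_{\alpha\in\Gamma}b\cdot\alpha\le v(b)$. \qed
\end{proof}

\subsection{Degree of the polynomial}
The next graph forces each unit to randomize over about $1/\eps$ regions, and lets it make about $1/(1-\gamma)$ independent choices in each region.

\begin{theorem}\label{thm:degree}
Let $\eps\le1/400$ and $n\ge(W/\eps)^4$. There are a connected undirected bipartite planar graph with at most $n$ vertices and an initial position for which every $\eps$-representation has at least $n^{W/(2\cdot10^5\eps)}$ vectors.
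\end{theorem}
\begin{proof}
Put $k=\lfloor1/(384\eps)\rfloor$, $L=\lfloor1/(1-\gamma)\rfloor$, $M=NkL$ and $q=\lfloor n/(5M)\rfloor$.
Then $W/(1536\eps)\le M\le W/(384\eps)$ and $q\ge75n^{3/4}$.
Since $n^{1/4}\ge W/\eps\ge800$, we get $q\ge2^{15}\sqrt n$ and $q\ge128kW$.

The graph has two vertices $s$ and $z$, both adjacent to each of $Nk$ \emph{hubs}.
A \emph{leg} consists of an inner vertex, adjacent to one hub, and a tip, adjacent only to the inner vertex.
Each hub has $L$ groups of $q$ legs. There are $2+Nk+2Mq\le n$ vertices, and all units start at $s$.
Choose one leg at random from each of the $M$ groups.
The belief $b$ puts mass $1/2$ on $z$ and spreads the rest uniformly over the inner vertices of the chosen legs.

We first bound $v(b)$ from below.
Let the units move to a uniformly random set of $N$ hubs. Each unit then visits the $L$ chosen inner vertices at its hub in rounds $2,4,\ldots,2L$, returning to the hub in odd rounds.
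An evader at $z$ is caught in round~1 with probability $1/k$.
An evader who starts in a chosen leg and remains in it is at its inner vertex in every even round. She can leave the leg only through the hub, in an odd round.
If her hub is selected, she is therefore caught by round $2L$.
As $\gamma^{2L}\ge1/16$,
\begin{equation}\label{eq:legs-lower}
2v(b)\ge\frac\gamma k+\frac1{16k}.
\end{equation}

Next fix any $\sigma$. Let $\pi_i$ be the probability that hub $i$ is occupied in round~1, and let $\pi_{\min}$ be the least of these. Their average is at most $1/k$.
From any hub the evader can enter a leg of occupancy at most $W/q$ and stay in it forever. Thus $\alpha^\sigma(z)\le\gamma\pi_{\min}+W/q$.
From the inner vertex $x$ of a leg $X$ at hub $i$, she can either escape in this way or stay in $X$, so
\begin{align*}
\alpha^\sigma(x)&\le\min\{\gamma\pi_i+W/q,\ \mu_\sigma(X)\}\\
&\le\min\{1/k,\mu_\sigma(X)\}+\gamma(\pi_i-\pi_{\min})+W/q.
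\end{align*}
Averaging over the chosen legs and adding the bound for $z$ gives
\begin{equation}\label{eq:legs-upper}
2b\cdot\alpha^\sigma\le\frac\gamma k+\frac{2W}q+\frac1M\sum_{X\text{ chosen}}\min\{1/k,\mu_\sigma(X)\}.
\end{equation}

Suppose that $\sigma$ is $3\eps$-optimal at $b$.
Both $6\eps$ and $2W/q$ are at most $1/(64k)$, so by~\eqref{eq:legs-lower} the last term of~\eqref{eq:legs-upper} is at least $1/(32k)$.
Hence at least $M/64$ chosen legs have occupancy at least $1/(64k)$.
The whole graph has at most $64kW\le128M$ such legs.
By~\eqref{eq:hit}, this event has probability at most $(2^{15}/q)^{M/64}\le n^{-M/128}$, and Lemma~\ref{lem:count} completes the proof. \qed
\end{proof}

\section{Quasi-polynomial representations}
We now consider graphs that are small compared with the constant in Theorem~\ref{thm:poly}.
We first give an upper bound without that constant (Section~\ref{sec:sample}). We then nearly match it (Section~\ref{sec:matrix}) and conclude that the constant has to be a tower (Section~\ref{sec:tower}).

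\subsection{From sampled positions to strategies}\label{sec:sample}
The pursuer can learn a good strategy from a short sequence of initial vertices drawn from the belief. The sequence then serves as a name for the strategy.

\begin{lemma}\label{lem:hedge}
Let $n\ge2$, $|\calV|\le n$ and $U\subseteq\calV$. For some $m=O(W\log n/\eps^2)$ there is a set of at most $(|U|+1)^m$ strategies with the following property.
For every strategy $\sigma$ and every nonnegative vector $b$ of total mass at most $1$ supported on $U$, some member $\sigma'$ satisfies $b\cdot\alpha^{\sigma'}\ge b\cdot\alpha^\sigma-\eps$.
\end{lemma}

\begin{theorem}\label{thm:uniform}
For all $n\ge2$ we have $A(n)\le n^{O(W\log n/\eps^2)}$. On undirected graphs with at most $n$ vertices, $n^{O(W^2/\eps^3)}$ vectors suffice.
\end{theorem}
\begin{proof}
The first claim is Lemma~\ref{lem:hedge} with $U=\calV$.

For the second, consider each set $H$ of at most $4W/\eps$ vertices that contains the vertices of $s_0$.
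Group the vertices $e\notin H$ with $\adj(e)\subseteq H$ according to $\adj(e)$. Every vector $\alpha^{\sigma'}$ is constant on each group.
Let $U_H$ consist of $H$ and one vertex from each group, so that $|U_H|+1\le2^{|H|+1}$.
Apply Lemma~\ref{lem:hedge} with accuracy $\eps/2$ to every $U_H$. This gives at most $(n+1)^{4W/\eps}\,2^{(4W/\eps+1)m}=n^{O(W^2/\eps^3)}$ strategies.

Given $b$ and $\sigma$, take $H=\{x:\mu_\sigma(x)>\eps/4\}$, which is one of the sets considered.
If $e\notin H$ has a neighbor outside $H$, the evader can go back and forth along that edge, so $\alpha^\sigma(e)\le\eps/2$.
Form $b'$ by deleting the mass of these vertices and moving the mass of each group to its vertex in $U_H$.
One of our strategies $\sigma'$ then satisfies
$b\cdot\alpha^{\sigma'}\ge b'\cdot\alpha^{\sigma'}\ge b'\cdot\alpha^\sigma-\eps/2\ge b\cdot\alpha^\sigma-\eps$. \qed
\end{proof}

\subsection{From matrix games to pursuit}\label{sec:matrix}
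\begin{definition}
A \emph{selection game} has a finite set $\calA$ of actions and a finite set of types.
Each type $\theta$ has a nonempty list $\calY_\theta$ of subsets of $\calA$, called \emph{tests}.
The payoff of $\pi\in\Delta(\calA)$ against $\theta$ is $f_\theta(\pi)=\min_{y\in\calY_\theta}\pi(y)$.
The \emph{size} of the game is the total number of actions, types and distinct tests.
\end{definition}

Thus each type plays a $0/1$ matrix game against the pursuer.
To realize it on a graph, we must let the evader escape exactly when the action lies outside her test, although the pursuer does not know the test and can be at only one vertex.
We let her name an action outside the test. The graph then checks whether this is the action he played, shrinking the names of both actions logarithmically in each round.

\begin{lemma}\label{lem:embed}
Consider a selection game of size $\nu$ with $|\calA|>256$. Let $J\ge1$ be an integer and $d=\log^*|\calA|+2$.
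There are a directed graph with $O(NJ^2d\nu)$ vertices, an initial position, distinct vertices $e_{g,\theta}$ and numbers $\rho_g\ge\gamma^{Jd}/400$, for $g=1,\ldots,NJ$, such that:
\begin{enumerate}
\item[(a)] for every $\sigma$ there are $\pi_1,\ldots,\pi_{NJ}\in\Delta(\calA)$ with $\alpha^\sigma(e_{g,\theta})\le\rho_gf_\theta(\pi_g)$ for all $g,\theta$;
\item[(b)] for all $\pi_1,\ldots,\pi_{NJ}\in\Delta(\calA)$ there is $\sigma$ with $\alpha^\sigma(e_{g,\theta})\ge\rho_gf_\theta(\pi_g)$ for all $g,\theta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $a_i=\tow(i+2)$, so that $a_0=4$ and $\sum_i1/a_i<1/3$.
Let $\ell$ be least with $a_\ell^4\ge|\calA|$. Then $\ell\ge1$ and $\ell+4\le d$.
Let $X_\ell=\calA$, and for $i<\ell$ let $X_i$ be the affine plane over the field with $a_i^2$ elements.
Thus $|X_0|=256$ and $\sum_i|X_i|\le3|\calA|$.

That field has $a_i^{2a_i}\ge a_{i+1}^4$ polynomials of degree less than $a_i$.
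We may therefore identify the elements of $X_{i+1}$ with the graphs of distinct such polynomials.
Each element of $X_{i+1}$ is now a subset of $X_i$ with $a_i^2$ points, and two distinct elements share fewer than $a_i$ points.

A \emph{stage} contains two copies $P_i$ and $E_i$ of each $X_i$, a set $Z$ of $400$ vertices, an entry, an exit, and one vertex for each type and each test.
It also contains a directed \emph{bypass} path with one vertex for each of the rounds $2,\ldots,\ell+2$.
The other vertices are reached on the following schedule.
\begin{center}
\begin{tabular}{l|cccccccc}
round & $0$ & $1$ & $2$ & $\cdots$ & $\ell+1$ & $\ell+2$ & $\ell+3$ & $\ell+4$\\ \hline
pursuer & entry & $P_\ell$ & $P_{\ell-1}$ & $\cdots$ & $P_0$ & $E_0$ & $Z$ & exit\\
evader & types & tests & $E_\ell$ & $\cdots$ & $E_1$ & $E_0$ & &
\end{tabular}
\end{center}
The edges are as follows.
\begin{itemize}
\item The entry points to all of $P_\ell$, and each type points to its tests.
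\item A test $y$ points to the start of the bypass and to every $x\in E_\ell$ with $x\notin y$.
\item For $i\ge1$, each $x\in P_i$ points to its elements in $P_{i-1}$, and each $x\in E_i$ points to its elements in $E_{i-1}$.
\item Each $x\in P_0$ points to all of $E_0$ except the copy of $x$.
\item The vertices of $E_0$ and the end of the bypass point to all of $Z$, and the vertices of $Z$ point to the exit.
\item Each vertex of $E_0\cup Z$ also points to its own \emph{sink}, whose only outgoing edge is a loop.
\end{itemize}
Each unit gets a separate chain of $J$ stages and starts at its first entry. The exit of a stage is the entry of the next, and the last exit has a loop.
If $g$ is the $j$-th stage of a chain, let $e_{g,\theta}$ be the start of a private directed path of length $(j-1)(\ell+4)$ to the type $\theta$ of that stage.
Put $\rho_g=\gamma^{j(\ell+4)-1}/400$. Below, we count rounds from the beginning of stage $g$, and $p_i$ denotes the vertex of $P_i$ visited by the unit.

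To prove (a), let $\pi_g$ be the distribution of $p_\ell$.
If the unit has entered a sink of an earlier stage, we set $p_\ell$ to an arbitrary fixed action; in this case the evader is safe.
From $\theta$, she moves to a test $y$ minimizing $\pi_g(y)$, and she then sees $p_\ell$.

If $p_\ell\notin y$, she visits the copies of $p_\ell,p_{\ell-1},\ldots,p_0$ in $E_\ell,\ldots,E_0$, one round behind the unit.
She ends at the one vertex of $E_0$ that the unit cannot enter, and moves to its sink.
If $p_\ell\in y$, she takes the bypass to a uniformly random vertex of $Z$, where she is caught with probability at most $1/400$, and moves to its sink.
The unit can visit $E_0$ and $Z$ only in the scheduled rounds, so it can never follow her into a sink.
The expected reward is at most $\rho_g\pi_g(y)$.

To prove (b), let the unit draw $p_\ell$ from $\pi_g$ and make every other move uniformly among the non-sink options, independently of other stages and units.
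The test $y$ is chosen in the same round as $p_\ell$, so $p_\ell\in y$ with probability at least $f_\theta(\pi_g)$.
Condition on any history up to round 1 in which this holds.

If the evader takes the bypass, she is caught in round $\ell+3$ with probability $1/400$.
Otherwise she visits vertices $x_i\in E_i$ for $i=\ell,\ldots,0$, where $x_\ell\ne p_\ell$.
For $i\ge1$, the vertex $p_{i-1}$ is uniform in the set $p_i$ and is chosen in the same round as $x_i$.
If $x_i\ne p_i$, then $p_{i-1}\notin x_i$ except with probability at most $1/a_{i-1}$, and this forces $x_{i-1}\ne p_{i-1}$.
Thus $p_0\notin x_1$ with probability at least $2/3$, and in that case she is caught in round $\ell+2$ with probability $1/255$.
Since $\frac23\cdot\frac1{255}>\frac1{400}$, the expected reward is at least $\rho_gf_\theta(\pi_g)$. \qed
\end{proof}

It remains to find a selection game that needs many strategies. For a distribution $b$ on types we write $f_b(\pi)=\sum_\theta b(\theta)f_\theta(\pi)$.

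\begin{lemma}\label{lem:oneshot}
There are constants $\beta,\lambda\in(0,1)$ such that for all large $D$, some selection game with $2D$ actions and size $O(D^2)$ has the following property.
Let $k$ be an integer with $\beta^{-1}\ln D\le k\le\sqrt D$, and put $\delta=\sqrt{(\ln D)/k}$.
Then there is a random distribution $b$ on types such that, for every fixed $\pi$,
\[
\Pr\Bigl[f_b(\pi)\ge\max_{\pi'}f_b(\pi')-\lambda\delta/4\Bigr]\le2D^{-\beta k/4}.
\]
\end{lemma}

\begin{theorem}\label{thm:lower}
There is a constant $c\in(0,1)$ such that if $\eps\le c\gamma^{\log^*n}$ and $n\ge(W/\eps)^{30}$, then, with directed graphs allowed,
\[
\frac{\log A(n)}{\log n}\ \ge\ c\,\gamma^{2\log^*n}\cdot\frac{W\log n}{\eps^2\log^*n}.
\]
If also $1/(1-\gamma)\ge\log^*n$, then $\gamma^{2\log^*n}\ge1/16$, and the first exponent in Theorem~\ref{thm:uniform} is optimal up to a factor $O(\log^*n)$.
\end{theorem}
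\begin{proof}
Taking $c$ small makes $n$ larger than any required absolute constant. Put $\Lambda=\log^*n$ and
\[
D=\lfloor n^{1/6}\rfloor,\quad
J=\Bigl\lceil\frac1{(1-\gamma)\Lambda}\Bigr\rceil,\quad
\rho=\frac{\gamma^\Lambda}{256\cdot400},\quad
k=\Bigl\lfloor\Bigl(\frac{\rho\lambda}{24\eps}\Bigr)^2\ln D\Bigr\rfloor .
\]
For small $c$ we have $k\ge\beta^{-1}\ln D$, and also $k\le n^{1/15}\ln n\le\sqrt D$.
So Lemma~\ref{lem:oneshot} applies, and the choice of $k$ gives $3\eps\le\rho\lambda\delta/8$.

Embed its game by Lemma~\ref{lem:embed}. The number of stages is $M=NJ$, where $W/\Lambda\le M\le2W$.
As $d\le\Lambda+2$, the graph has $O(W^2\Lambda n^{1/3})\le n$ vertices.
Moreover $Jd\le3/(1-\gamma)+\Lambda+2$, so $\rho_g\ge\rho$ for all $g$.

Draw $b_1,\ldots,b_M$ independently as in Lemma~\ref{lem:oneshot}, and set $b(e_{g,\theta})=b_g(\theta)/M$.
By Lemma~\ref{lem:embed}, $v(b)=\frac1M\sum_g\rho_g\max_\pi f_{b_g}(\pi)$.
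Fix $\sigma$ and the distributions $\pi_g$ from part (a), which do not depend on $b$.
If $\sigma$ is $3\eps$-optimal at $b$, then $\pi_g$ is within $\lambda\delta/4$ of optimal for $b_g$ in at least half of the stages.
The probability of this is at most
\[
2^M\bigl(2D^{-\beta k/4}\bigr)^{M/2}\le D^{-\beta kM/16}.
\]
Lemma~\ref{lem:count} gives $\log A(n)\ge\frac{\beta}{16}kM\log D=\Omega\bigl(\gamma^{2\Lambda}W\log^2n/(\eps^2\Lambda)\bigr)$. \qed
\end{proof}

\subsection{Height of the tower}\label{sec:tower}
\begin{theorem}\label{thm:tower}
Fix $N$ and $\gamma\in[1/2,1)$, and allow directed graphs.
Let $\kappa(\eps)$ be the least number with $A(n)\le n^{\kappa(\eps)}$ for all $n\ge2$.
Let $C(\eps)$ be the least number with $A(n)\le C(\eps)\,n^{4W/\eps}$ for all $n\ge2$.
Then both $\log^*\kappa(\eps)$ and $\log^*C(\eps)$ equal
\[
\frac{\log(1/\eps)}{\log(1/\gamma)}+O_{N,\gamma}(1).
\]
\end{theorem}
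\begin{proof}
The upper bounds follow from Theorem~\ref{thm:poly}, where $t\le\log(4/\eps)/\log(1/\gamma)$, because a factor $C\ge1$ is at most $n^{\log C}$.

For the lower bounds we may assume that $\eps$ is small in terms of $N$ and $\gamma$.
Let $\Lambda=\lfloor\log(c/\eps)/\log(1/\gamma)\rfloor$ and $n=\tow(\Lambda)$.
Then $\eps\le c\gamma^\Lambda$. Since $1/\eps$ is only exponential in $\Lambda$, we also have $n\ge(W/\eps)^{30}$.
Theorem~\ref{thm:lower} yields
\[
\frac{\log A(n)}{\log n}\ge\frac{\tow(\Lambda-1)}{\Lambda}\ge\tow(\Lambda-2)+\frac{4W}\eps .
\]
Hence both $\kappa(\eps)$ and $C(\eps)$ are at least $\tow(\Lambda-2)$. \qed
\end{proof}

\section{Conclusion}
We have bounded the output size of every algorithm that, like value iteration, approximates the value of a one-sided pursuit-evasion game by $\alpha$-vectors at all beliefs.
For fixed $N$, $\gamma\ge1/2$ and small $\eps$, the optimal size is polynomial in the number of vertices, with degree $\Theta(N/(\eps(1-\gamma)))$.
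On directed graphs, any bound of the form $Cn^\kappa$ needs a tower in $C$ or in $\kappa$, with one level per round of the effective horizon.

These lower bounds do not apply to methods that guarantee accuracy only at a given initial belief, and so they support the use of such methods.
Two gaps remain. One is the factor $\log^*n$ between Theorems~\ref{thm:uniform} and~\ref{thm:lower}. The other is the best exponent valid for undirected graphs of all sizes, which for small $\eps$ lies between $\Omega(W/\eps)$ and $O(W^2/\eps^3)$.

\newpage
\appendix
\section*{APPENDIX}
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:count}}
Let $K=\{x\in\mathbb{R}^{\calV}:x\le\alpha^\sigma\text{ for some }\sigma\}$.
Each $\alpha^\sigma(e)$ is an infimum of linear functions of $\sigma$, so $K$ is convex.
Since $K$ is downward closed, any functional separating a point from its closure is a positive multiple of a belief.

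Let $\alpha$ belong to an $\eps$-representation $\Gamma$.
Then $b\cdot(\alpha-\eps\mathbf1)\le v(b)$ for all beliefs $b$, so $\alpha-\eps\mathbf1$ lies in the closure of $K$.
Hence some strategy $\sigma$ has $\alpha^\sigma\ge\alpha-2\eps\mathbf1$, and it is $3\eps$-optimal wherever $\alpha$ attains the maximum over $\Gamma$.
These $|\Gamma|$ strategies cover all beliefs, so $|\Gamma|\,p\ge1$. \qed

\subsection{Proof of Lemma~\ref{lem:relabel}}
Take a pure best response in $S$, defined as a function of the pursuer's past positions, and use the same choices of nodes in $S'$.
If the evader is caught in round $\tau$ in $S'$, then either she is caught by round $\tau$ in $S$, or the capture takes place in $X$.
Captures in $X$ contribute at most $\mu_\sigma(X)$. \qed

\subsection{Proof of Lemma~\ref{lem:plans}}
We use the following theorem of Bollob\'as~\cite{bollobas}.
If sets $A_1,\ldots,A_r$ of size at most $R$ and sets $B_1,\ldots,B_r$ of size at most $p$ satisfy $A_i\cap B_j=\emptyset$ exactly when $i=j$, then $r\le\binom{R+p}{R}$.

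We construct plans $S_j(e)$, with labels in $\calV$, on a common tree with $R_j\ge2^j$ nodes. For all strategies from all initial positions they will satisfy
\begin{equation}\label{eq:plans}
\alpha_j^\sigma(e)\le\alpha^\sigma(S_j(e))\le\alpha_j^\sigma(e)+\eta_j,
\qquad\eta_0=0,\quad\eta_j=\gamma(\eta_{j-1}+4^{-j}).
\end{equation}
Since $\eta_t=\gamma^{t+1}\sum_{j=1}^t(4\gamma)^{-j}\le\gamma^{t+1}$, this and~\eqref{eq:trunc} give the required accuracy.
The plan $S_0(e)$ is a single node labeled $e$.

For $j\ge1$, write $R=R_{j-1}$ and $p=\lfloor4^jWR^2\rfloor$.
View each plan in $F=\{S_{j-1}(e'):e'\in\adj(e)\}$ as a set of $R$ pairs (node, label).
Choose an inclusion-minimal $F'\subseteq F$ such that every set of at most $p$ pairs that is disjoint from some member of $F$ is disjoint from some member of $F'$.
The family $F'$ is nonempty. By minimality, each of its members is the only member disjoint from some such set. Thus $|F'|\le2^{R+p}$.
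Let $S_j(e)$ have root label $e$ and exactly $2^{R+p}$ subtrees, namely the members of $F'$ with repetitions.

If $e\in s_0$, both values in~\eqref{eq:plans} equal $1$.
Otherwise, let $\sigma|s_1$ denote the continuation of $\sigma$ from its random first move $s_1$. Then
\[
\alpha_j^\sigma(e)=\gamma\min_{e'\in\adj(e)}\E\,\alpha_{j-1}^{\sigma|s_1}(e'),
\qquad
\alpha^\sigma(S_j(e))=\gamma\min_{S'\in F'}\E\,\alpha^{\sigma|s_1}(S').
\]
The first inequality in~\eqref{eq:plans} follows by induction.

For the second, let $e'$ attain the first minimum and put $S=S_{j-1}(e')$.
Let $\mu=\E\,\mu_{\sigma|s_1}$, which has total mass at most $W$, and call a vertex $x$ heavy if $\mu(x)>4^{-j}/R$.
Let $B$ consist of the pairs (node, $x$) in which $x$ is heavy and is not the label of that node in $S$.
Then $|B|\le p$ and $B\cap S=\emptyset$, so some $S'\in F'$ is disjoint from $B$.
Wherever $S'$ differs from $S$, its label is not heavy.
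Lemma~\ref{lem:relabel} gives $\E\,\alpha^{\sigma|s_1}(S')\le\E\,\alpha^{\sigma|s_1}(S)+4^{-j}$, and the induction hypothesis completes~\eqref{eq:plans}.

Finally, $R_j=1+R\,2^{R+p}\ge2R$. As $4^j\le4R^2$, we also have $R_j\le2^{2R+p}\le2^{6WR^4}$.
The numbers $u_j=30WR_j^4$ therefore satisfy $u_0=30W$ and $u_j\le30W\,2^{24WR^4}\le2^{u_{j-1}}$.
Hence $u_t\le\tow(t+\log^*(30W))$. \qed

\subsection{Proof of Lemma~\ref{lem:hedge}}
We use the exponential weights rule~\cite[Theorem 2.2]{cbl}.
Given at most $B$ options and $m$ steps with gains in $[0,1]$, it computes a distribution over the options in each step, deterministically from the earlier gains.
For every sequence of gains, its total expected gain is at least that of any fixed distribution minus $\sqrt{(m/2)\ln B}$.

By scaling, we may assume that $b$ has mass $1$.
Put $L=\lceil1/(1-\gamma)\rceil$, $B=n^{NL}$ and $m=\lceil8\ln B/\eps^2\rceil$.
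Choose a horizon $t=JL$ with $\gamma^t\le\eps/2$.
For each history $h$ of the pursuer of length $jL$, $0\le j<J$, run a copy of the rule whose options are the at most $B$ continuations $a$ of $h$ by $L$ rounds.
In step $i$ these copies define a strategy $\sigma_i$, which we extend beyond round $t$ in a fixed way.

Step $i$ receives a vertex $e_i\in U$.
Take a pure best response to $\sigma_i$ from $e_i$ in the horizon-$t$ game, breaking ties by a fixed rule, and let $u_i(\cdot)$ be the expected horizon-$t$ reward against it.
The expected reward for playing $h$, then $a$, and then $\sigma_i$ has the form $r_i(h)+\gamma^{jL}g_i(h,a)$, where $r_i(h)$ is the reward collected during $h$ and $g_i(h,a)\in[0,1]$.
Give the gains $g_i(h,\cdot)$ to the copy at $h$.

The strategy $\sigma_i$ depends only on $e_1,\ldots,e_{i-1}$. Over all input sequences and all $i\le m$, at most $(|U|+1)^m$ strategies arise. These form our set.

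Replacing $\sigma_i$ by $\sigma$ one block of $L$ rounds at a time gives
\[
u_i(\sigma)-u_i(\sigma_i)=\sum_{j<J}\gamma^{jL}\sum_{|h|=jL}\Pr\nolimits_\sigma[h]\sum_a\bigl(\sigma(a|h)-\sigma_i(a|h)\bigr)g_i(h,a).
\]
Since $\gamma^L\le1/2$, the sum over $i=1,\ldots,m$ is at most $2\sqrt{(m/2)\ln B}\le m\eps/2$.
By~\eqref{eq:trunc}, $u_i(\sigma_i)\le\alpha^{\sigma_i}(e_i)$ and $u_i(\sigma)\ge\alpha^\sigma(e_i)-\eps/2$. Hence
\[
\frac1m\sum_{i=1}^m\bigl(\alpha^\sigma(e_i)-\alpha^{\sigma_i}(e_i)\bigr)\le\eps .
\]
Now draw the $e_i$ independently from $b$.
As $e_i$ is independent of $\sigma_i$, taking expectations gives $\frac1m\sum_i\E[b\cdot\alpha^{\sigma_i}]\ge b\cdot\alpha^\sigma-\eps$.
Some strategy in our set attains this bound. \qed

\subsection{Proof of Lemma~\ref{lem:oneshot}}
We apply the theorem of Litvak et al.~\cite{lprt} (see also~\cite[Theorem 1.1]{mendelson}) to $D^2$ random sign vectors and their negatives.
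It gives a constant $c_0\in(0,1]$ and, for all large $D$, a set $\calY=-\calY\subseteq\{\pm1\}^D$ with $|\calY|\le2D^2$ such that
\begin{equation}\label{eq:polytope}
\mathrm{conv}\,\calY\supseteq\bigl\{u\in\mathbb{R}^D:\|u\|_\infty\le c_0,\ \|u\|_2\le c_0\sqrt{\ln D}\bigr\}.
\end{equation}
Put $\lambda=c_0/5$, $\beta=(c_0/64)^2$ and $\|x\|=\max_{y\in\calY}\langle y,x\rangle$.

The actions are the pairs $(i,\pm1)$ with $1\le i\le D$, and $y\in\calY$ stands for the test $\{(i,y_i):1\le i\le D\}$.
Each $y\in\calY$ is a type with the single test $y$, and one further type $z$ has all the tests.
For a mixed action $\pi$, put $x_i=\pi(i,1)-\pi(i,-1)$.
Then $\|x\|_1\le1$, $f_y(\pi)=(1+\langle y,x\rangle)/2$ and $f_z(\pi)=(1-\|x\|)/2$.

Fix $k$ disjoint groups of $q=\lfloor D/k\rfloor\ge\sqrt D/2$ coordinates.
Let $w\in\{0,\pm1\}^D$ be supported on one random coordinate from each group, with independent random signs.
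By~\eqref{eq:polytope}, some distribution on $\calY$ has mean $\frac{4\lambda}{1-\lambda}\delta w$.
Let $b_w$ give this distribution weight $1-\lambda$ and give $z$ weight $\lambda$. Then
\[
f_{b_w}(\pi)=\tfrac12+\tfrac\lambda2F_w(x),\qquad F_w(x)=4\delta\langle w,x\rangle-\|x\| .
\]

Call $w$ good if $\|w\|\le3\delta k$.
By Hoeffding's inequality, $w$ fails to be good with probability at most $2D^2\exp(-9\delta^2k/2)=2D^{-5/2}\le1/2$.
Our random distribution is $b_w$, conditioned on $w$ being good.
For good $w$, the uniform distribution on the $k$ actions $(i,w_i)$ with $w_i\ne0$ has $x=w/k$ and $F_w(x)\ge\delta$.

Now fix $\pi$, and suppose that it is within $\lambda\delta/4$ of optimal for a good $w$.
Then $F_w(x)\ge\delta/2$, which implies $\langle w,x\rangle\ge1/8$ and $\|x\|\le4\delta$.
Let $I$ be any set of at most $\beta k$ coordinates.
Since $\delta^2\le\beta$, the vector with entries $\mathrm{sign}(x_i)\,c_0\delta/\sqrt\beta$ on $I$ and zero elsewhere lies in $\mathrm{conv}\,\calY$ by~\eqref{eq:polytope}. Therefore
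\begin{equation}\label{eq:spread}
\sum_{i\in I}|x_i|\le\frac{\sqrt\beta}{c_0\delta}\,\|x\|\le\frac1{16}.
\end{equation}

Let $H=\{i:|x_i|\ge1/(16k)\}$. This set depends only on $\pi$, and $|H|\le16k$.
The coordinates outside $H$ contribute less than $1/16$ to $\langle w,x\rangle$, so those in $H$ contribute more than $1/16$.
By~\eqref{eq:spread}, the support of $w$ contains more than $\beta k$ elements of $H$.
By~\eqref{eq:hit}, this has probability at most $(48/(\beta q))^{\beta k}\le D^{-\beta k/4}$ for large $D$.
Conditioning on $w$ being good at most doubles the probability. \qed

\end{document}
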